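\documentclass[a4paper,UKenglish]{lipics-v2021}

\usepackage[linesnumbered,ruled]{algorithm2e}

\title{A Short Proof of the Logarithmic Bound for the Covering Canadian Traveller Problem}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for the Covering Canadian Traveller Problem}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc[500]{Theory of computation~Online algorithms}
\keywords{Canadian Traveller Problem, Graph Exploration, Minimum Spanning Tree}
\nolinenumbers

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SJ}{\textsc{SweepAndJump}}

\begin{document}

\maketitle

\begin{abstract}
In the $k$-Covering Canadian Traveller Problem ($k$-CCTP), a traveller has to tour a known graph in which at most $k$ edges are blocked. The blockages leave the graph connected, and each is revealed only at its endpoints. For complete metric graphs, Hahn and Xefteris [MFCS '23] obtained a deterministic polynomial-time $O(\log k)$-competitive algorithm through a reduction to Online Graph Exploration. We give a direct proof of this result, based on the fact that $k$ blockages cut a minimum spanning tree into at most $k+1$ pieces. The proof is short and self-contained, gives the ratio $\ln(k+1)+5/2$, and needs neither completeness nor the triangle inequality. We also give a brief proof of the reduction itself for complete metric graphs, and show that the logarithmic order is tight for our algorithm when ties are broken adversarially.
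\end{abstract}

\section{Introduction}

The Canadian Traveller Problem (CTP) of Papadimitriou and Yannakakis~\cite{PY} models route planning with a map that cannot be fully trusted. A traveller knows a weighted, undirected graph and wants to get from one vertex to another. Some edges are blocked, however, and this becomes apparent only when the traveller stands next to them.

Liao and Huang~\cite{LH} introduced the covering version (CCTP), in which the task is to visit all vertices and come back to the start. With at most $k$ blocked edges, it is called $k$-CCTP. One assumes that the set of blocked edges is fixed and that its removal does not disconnect the graph. An algorithm is judged by its competitive ratio, which compares its cost with that of a shortest tour avoiding the blocked edges.

Hahn and Xefteris~\cite{HX} proved that, on complete metric graphs, a deterministic polynomial-time algorithm achieves the ratio $O(\log k)$. Their proof has four stages. It computes an approximate Travelling Salesperson (TSP) tour, and then shortcuts this tour around the blockages so that at most $k$ vertices are missed. Next, it compresses the instance into a multigraph on the missed vertices and the source, and compares the optima of the two graphs. Finally, it applies the theorem of Rosenkrantz, Stearns and Lewis~\cite{RSL} on the Nearest Neighbor algorithm to the multigraph.

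\paragraph*{Our Contribution}
We give a simpler proof of the $O(\log k)$ bound (Theorem~\ref{thm:main}). The point is that there is no need to bring the number of unvisited \emph{vertices} down to $k$. The blocked edges already cut a minimum spanning tree into at most $k+1$ \emph{pieces}, and each piece can be visited by depth-first search. Moving greedily between pieces takes at most $k$ jumps, and the $r$-th longest jump costs at most a $1/(r+1)$ fraction of the optimum.

This is the whole argument. It uses no TSP subroutine, no shortcutting, no auxiliary graph and no cited performance guarantee. Because nothing is shortcut, it also works for every undirected graph with non-negative costs.

Two further statements cover the remaining results of~\cite{HX}. Neither is used for Theorem~\ref{thm:main}, and both streamline known arguments. Theorem~\ref{thm:reduction} is the reduction to Online Graph Exploration for complete metric graphs, with the additive loss lowered from $2\alpha$ to $\alpha+1/2$, where $\alpha$ is the TSP approximation ratio. Theorem~\ref{thm:tight} shows that our analysis is tight up to a constant factor under adversarial tie-breaking.

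\section{Related Work}

\paragraph*{Online Graph Exploration Problem}
In this problem, due to Kalyanasundaram and Pruhs~\cite{KP}, a graph has to be toured without any map. The Nearest Neighbor algorithm (NN) always walks to a closest unvisited vertex. Its ratio on $n$ vertices is $\Theta(\log n)$~\cite{RSL}, even for unit costs~\cite{HW}. Our estimate of the jumps is a form of this classical analysis. Inequality~\eqref{eq:greedy} below is the starting point of~\cite{RSL}, and bounding the $r$-th largest greedy step is the standard way to analyse greedy online Steiner trees~\cite{AA,IW}. Aldous~\cite{Aldous} gives a short account of the NN bound in terms of ball coverings.

Touring a component along a spanning tree is also a familiar device. It appears in the hierarchical depth-first search of Megow, Mehlhorn and Schweitzer~\cite{MMS}, where the components are defined by weight thresholds. Eberle et al.~\cite{ELMNS} combine NN with the depth-first order of a predicted spanning tree.

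Recently, Balig\'acs~\cite{Bal} and Klimm~\cite{Klimm} obtained the ratio $O(\log n/\log\log n)$, and a preprint of Balig\'acs, Coester and Zbysi\'nski~\cite{BCZ} gives a constant ratio. Applied to the graph of unblocked edges, the latter result yields a constant ratio for CCTP, which is asymptotically stronger than the bound considered here. Its proof is considerably more involved: it maintains paths of clusters at every weight scale and needs a lightness theorem for separated families of edges. We use none of these results.

\paragraph*{Canadian Traveller Problem}
For travel between two given vertices with at most $k$ blockages, the optimal deterministic ratio is $2k+1$, and randomized algorithms cannot do better than $k+1$~\cite{Westphal}. The covering version admits smaller ratios because the offline traveller must also visit every vertex.

\paragraph*{Covering Canadian Traveller Problem}
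Liao and Huang~\cite{LH} reached the ratio $O(\sqrt{k})$ on complete metric graphs with $k<n-1$ by repeated shortcutting passes over a TSP tour. The work closest to ours is that of Hahn and Xefteris~\cite{HX}, whose algorithm \texttt{CNN} makes one such pass over Christofides' tour and then switches to NN. For a related covering salesman problem with blocked edges, Zhang and Xu~\cite{ZX} gave a tree traversal algorithm whose ratio is linear in $k$.

\section{Preliminaries}

This section fixes the two models and our notation. A \emph{tour} is a closed walk that visits every vertex at least once.

\paragraph*{Definition of $\boldsymbol{k}$-CCTP}
The traveller is given an undirected graph $G=(V,E)$ on $n$ vertices, costs $c\colon E\to\mathbb{R}_{\ge 0}$ and a source $s$. A fixed, hidden set of at most $k$ edges is \emph{blocked}. The other edges are \emph{open}, and they connect $V$. On visiting a vertex, the traveller sees which of its edges are open. The goal is a cheap tour from $s$ along open edges. An instance is \emph{metric} if $G$ is complete and $c$ obeys the triangle inequality. This is the setting of~\cite{HX,LH}.

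\paragraph*{Definition of the Online Graph Exploration Problem}
Here an agent has to tour a connected, weighted, undirected graph of which it initially knows only the starting vertex. A visit to a vertex reveals its neighbors and the costs of the edges to them. We need this model only for Theorem~\ref{thm:reduction}.

\paragraph*{Competitive Ratio}
Let $\OPT$ be the minimum cost of a tour along open edges (in exploration, all edges are open). An algorithm is $\rho$-competitive if it always pays at most $\rho\cdot\OPT$. We write $d(x,y)$ for the length of a shortest open path from $x$ to $y$, and all distances refer to $d$. For $r\ge 2$,
\begin{equation}\label{eq:pack}
\text{if $r$ vertices have pairwise distance at least $\lambda$, then $\lambda\le\OPT/r$.}
\end{equation}
Indeed, marking one visit to each of them cuts an optimal tour into $r$ walks of length at least $\lambda$. In particular, every distance is at most $\OPT/2$.

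\section{Solving \textit{k}-CCTP via a Spanning Tree}

Let $T$ be a minimum spanning tree of $G$, computed without regard to blockages. We call the components of $T$ minus the blocked edges \emph{pieces}. The traveller does not know the pieces in advance. Still, a depth-first search along the open edges of $T$ can be carried out online, and it visits exactly the current piece. Algorithm~\ref{alg} alternates such \emph{sweeps} with greedy \emph{jumps}.

\begin{algorithm}[h]
\caption{\SJ}\label{alg}
\DontPrintSemicolon
$T\leftarrow$ a minimum spanning tree of $G$\;
Sweep the piece of $s$, ending back at $s$\;
\While{some vertex is unvisited}{
  Jump along a shortest open path to a nearest unvisited vertex $x$\;
  Sweep the piece of $x$, ending back at $x$\;
}
Return to $s$ along a shortest open path\;
\end{algorithm}

\begin{theorem}\label{thm:main}
\SJ{} is a deterministic polynomial-time algorithm for $k$-CCTP with competitive ratio at most $\ln(k+1)+5/2$. It does not need to know $k$, and the instance need not be metric.
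\end{theorem}

\begin{proof}
First, the jumps can be made online. A shortest open path to the set of unvisited vertices may be stopped at its first unvisited vertex. Each of its edges then has a visited endpoint and is therefore known to be open. Hence Dijkstra's algorithm on the edges known to be open finds such a path. For the final return, all edges are known. There are fewer than $n$ jumps, so the running time is polynomial.

Every jump enters a new piece, so each piece is swept once. The sweeps thus cost at most $2c(T)$ in total. This is at most $2\,\OPT$, since an optimal tour contains a spanning tree of $G$.

There are at most $k+1$ pieces. Let $s=x_0,x_1,\dots,x_m$, with $m\le k$, be the vertices at which they are entered. Each sweep ends where it began, so the jumps lead from $x_i$ to $x_{i+1}$. When the traveller jumps from $x_i$, all later $x_j$ are unvisited, and so
\begin{equation}\label{eq:greedy}
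d(x_i,x_j)\ \ge\ d(x_i,x_{i+1})\qquad\text{for } 0\le i<j\le m.
\end{equation}
Let $\lambda_1\ge\dots\ge\lambda_m$ be the lengths of the jumps in sorted order. Take the starting points of the $r$ longest jumps together with $x_m$. Of any two of these $r+1$ vertices, the earlier one starts a jump of length at least $\lambda_r$, so by~\eqref{eq:greedy} their distance is at least $\lambda_r$. Now~\eqref{eq:pack} gives $\lambda_r\le\OPT/(r+1)$. The sweeps, the jumps and the return therefore cost at most
\[
\Bigl(2+\sum_{r=1}^{m}\frac{1}{r+1}+\frac12\Bigr)\OPT\ \le\ \Bigl(\ln(k+1)+\frac52\Bigr)\OPT ,
\]
as claimed.
\end{proof}

\begin{remark*}
Only the blocked edges of $T$ matter, so $k$ may be replaced by their number. Also, we have not optimized the constant. By~\eqref{eq:greedy}, the sequence $x_0,\dots,x_m,x_0$ is an NN tour of these $m+1$ points with respect to $d$. By~\cite{RSL}, such a tour costs at most $\frac12\lceil\log_2(m+1)\rceil+\frac12$ times as much as a shortest tour of the same points. Quoting this result gives the ratio $\frac12\lceil\log_2(k+1)\rceil+\frac52$, which is one less than it gives in the analysis of \texttt{CNN}.
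\end{remark*}

\begin{example*}
Take the complete graph on $\{0,\dots,5\}$ with $c(i,j)=|i-j|$ and $s=0$, so that $T$ is the path $0,1,\dots,5$. If $\{0,2\}$, $\{1,2\}$ and $\{3,4\}$ are blocked, the pieces are $\{0,1\}$, $\{2,3\}$ and $\{4,5\}$. With sweeps in parentheses, the traveller walks
\[
(0\to1\to0)\to(3\to2\to3)\to(5\to4\to5)\to0 .
\]
\end{example*}

The proof of the logarithmic bound is now complete. The reduction in~\cite[Theorem~1]{HX} has the additional feature that it accepts any exploration algorithm, and we include a brief proof of it. We keep the shortcutting pass of~\cite{HX,LH} and the compression idea of~\cite{HX}. However, a single kind of auxiliary edge suffices, and the traveller need not go back to $s$ between the two phases.

\begin{theorem}\label{thm:reduction}
Suppose that Online Graph Exploration has an $f(k)$-competitive algorithm on graphs with at most $k+1$ vertices, and that metric TSP has an $\alpha$-approximation algorithm. Then metric $k$-CCTP has an algorithm with competitive ratio at most $f(k)+\alpha+1/2\le f(k)+2\alpha$. It runs in polynomial time if the two given algorithms do.
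\end{theorem}

\begin{proof}
Compute an $\alpha$-approximate TSP tour $s=v_1,\dots,v_n$ of $G$, ignoring blockages. For $j=2,\dots,n$, move directly to $v_j$ if the edge from the current vertex is open, and skip $v_j$ otherwise. By the triangle inequality, this costs at most $\alpha\cdot\OPT$. Let $U$ consist of the skipped vertices and the vertex $t$ at which the pass ends. Every skipped vertex is the later endpoint of a blocked edge, so $|U|\le k+1$.

A \emph{link} is an open path between two distinct vertices of $U$ with no inner vertex in $U$. Let $G'$ be the graph on $U$ that joins each linked pair at the cost of its cheapest link. Cut an optimal tour at all its visits to $U$. Each part with distinct ends contains a link between them, so $G'$ has a tour of cost at most $\OPT$.

All vertices outside $U$ have been visited. Hence, on reaching $x\in U$, the traveller knows all links from $x$ and obtains the edges of $G'$ at $x$ by a shortest path computation. The traveller can thus run the exploration algorithm on $G'$ from $t$, walking along cheapest links, at cost at most $f(k)\cdot\OPT$. Afterwards all vertices are visited, and returning to $s$ costs at most $\OPT/2$.
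\end{proof}

Finally, we show that the logarithm in Theorem~\ref{thm:main} is needed for our algorithm. As in~\cite{HX}, we attach one extra vertex to the chain of triangles of Hurkens and Woeginger~\cite{HW}.

\begin{theorem}\label{thm:tight}
There is a family of metric instances with $k\to\infty$ on which \SJ, with adversarial tie-breaking, pays $\Omega(\log k)\cdot\OPT$.
\end{theorem}

\begin{proof}
For $p\ge1$, take a path on $2^p$ vertices with left end $s$, and complete each of its edges to a triangle with a new top vertex. Attach a leaf $u$ to $s$. These are the open edges. Join all other pairs by blocked edges, and give every edge cost $1$. Then $n=2^{p+1}$ and $k=\Theta(4^p)$, and doubling an open spanning tree shows that $\OPT<2^{p+2}$.

Let $T$ be the star centered at $u$. Its pieces are $\{s,u\}$ and single vertices, so after the first sweep the algorithm runs NN on the chain of triangles. A \emph{segment of order $q\ge1$} consists of $2^q-1$ consecutive triangles. Its \emph{ends} are its outermost path vertices, and its \emph{middle} is the top of its central triangle. We use the following lemma, proved below.

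\begin{lemma}[after Hurkens and Woeginger~\cite{HW}]\label{lem:chain}
Suppose the traveller is at the left end of a segment of order $q$ whose other vertices are unvisited. Whatever has been visited outside the segment, NN can next visit exactly these vertices, with the middle last, at cost at least $q2^{q-1}$.
\end{lemma}

Applied to the whole chain, the lemma gives a ratio of at least $p2^{p-1}/2^{p+2}=p/8=\Omega(\log k)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
For $q=1$, take two unit steps around the triangle. For the inductive step, note that the middle of a segment of order $q$ has distance $2^{q-1}$ from both ends, and that open paths can leave the segment only through an end. So, once the segment is fully visited, NN may move from the middle to any unvisited vertex joined to an end by an open edge, at cost $2^{q-1}+1$.

A segment of order $q+1$ consists of two segments of order $q$ joined by the central triangle. NN can thus visit the left one, move to the left end of the right one, visit that one, and move to the top of the central triangle. The cost is at least $2q2^{q-1}+2\cdot2^{q-1}=(q+1)2^q$.
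\end{proof}

The same instances recover the lower bound for \texttt{CNN} in~\cite{HX}. With unit costs, Christofides' algorithm may return a tour that starts with $s,u$. The shortcutting pass then reaches only $u$, and NN is again left with the whole chain.

\section{Concluding Remarks}

We derived the $O(\log k)$ bound for $k$-CCTP from two facts: $k$ blockages leave at most $k+1$ pieces of a spanning tree, and a tour through many far-apart vertices is long. The map is used only to choose the tree, which explains why completeness and the triangle inequality play no role.

In view of~\cite{BCZ}, it is natural to ask whether the map also permits a comparably short proof of a constant ratio for CCTP, ideally with a small constant. By Theorem~\ref{thm:tight}, this would require a more careful choice of the tree or of the jumps.

\end{document}
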